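\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{dfn}{Definition}[section]
\newtheorem{lemma}[dfn]{Lemma}
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{prop}[dfn]{Proposition}
\newtheorem{cor}[dfn]{Corollary}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}

\title{Nearest Neighbor Languages in the Knowledge Compilation Map: An Exponential Lower Bound for Every Distance with Polynomially Many Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Boolean Nearest Neighbor (BNN) language classifies a vector by its closest prototype in the Hamming distance. \v{C}epek and Gli\v{s}i\'{c} showed that it can be exponentially less succinct than OBDD. We ask whether a better distance removes this gap, and prove that no distance with polynomially many values does, as long as prototypes have polynomial length. If the distance takes at most $(n+1)^c$ values, then some function in $n$ variables has an OBDD of polynomial size and needs more than $2^{n^{1/(8c)}}$ prototypes. The distance need not be a metric or be efficiently computable. Exponential bounds also follow for learned distances, for votes among a small power of $n$ neighbors, and for real distances of at most exponential spread used with an inverse polynomial margin. With circuits in place of OBDDs, they hold for every unweighted graph metric on the Boolean vectors. As a consequence, we determine which standard languages of the Knowledge Compilation Map can be simulated using a distance with polynomially many values.
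\end{abstract}

\section{Introduction}

The Knowledge Compilation Map (KCM) of Darwiche and Marquis~\cite{KCM} compares representations of Boolean functions by their succinctness and by the queries and transformations that they support. \v{C}epek and Gli\v{s}i\'{c}~\cite{CG} added to it the \textbf{BNN} language of Hajnal, Liu and Tur\'an~\cite{HLT}, in which a vector takes the label of its nearest Boolean prototype in the Hamming distance. They found that \textbf{BNN} answers several queries in polynomial time. On the other hand, it needs exponentially many prototypes for some functions with small OBDDs, and it supports neither conjunction nor disjunction.

Their proofs use the geometry of the hypercube, so they leave open whether the fault lies with the Hamming distance or with the nearest neighbor rule. The choice of distance certainly matters. The function that separates \textbf{BNN} from \textbf{OBDD} in~\cite{CG} is a threshold function, and two real prototypes represent it. We therefore let both the prototypes and the distance be arbitrary. Write $\B=\{0,1\}$.

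\begin{dfn}
A \textup{distance system} in $n$ variables consists of a finite nonempty set $V$ of prototypes and a function $D:\B^n\times V\to\mathbb{R}$. Its \textup{length} is $\log_2|V|$, and its \textup{range} is the number of values taken by $D$. For $A\subseteq V$ put $D(x,A)=\min_{v\in A}D(x,v)$, where $\min\emptyset=+\infty$. A \textup{representation} of a Boolean function $f$ is a pair $(P,N)$ of disjoint subsets of $V$ such that
\begin{itemize}
\item $D(x,P)<D(x,N)$ whenever $f(x)=1$,
\item $D(x,N)<D(x,P)$ whenever $f(x)=0$.
\end{itemize}
A \textup{nearest neighbor language} has one distance system for every $n$, of length polynomial in $n$. Its sentences are the representations in these systems. It has \textup{polynomial range} if the ranges are also bounded by a polynomial in $n$.
\end{dfn}

With $V=\B^n$, the Hamming, edit, Jaccard and cosine distances all give languages of polynomial range. So does any score that is computed to $O(\log n)$ bits of precision.

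Our main result, Theorem~\ref{thm:main}, says that every nearest neighbor language of polynomial range is exponentially less succinct than \textbf{OBDD} on some functions. For example, let $V=\B^n$ and let $D$ take at most $(n+1)^c$ values. Then, for large $n$, some function with an OBDD of size $O(n^4)$ needs more than $2^{n^{1/(8c)}}$ prototypes. The theorem also applies to distances of unlimited range, provided that the representation relies on only polynomially many distance thresholds. We do not prove an exponential bound without this last restriction.

Two other features of the statement cannot be avoided. The hard function must depend on the distance, because any one function has a representation of size at most two under a distance made for it. The length must be bounded, because otherwise a single prototype could encode a whole OBDD.

The closest earlier lower bound is due to Hajnal, Liu and Tur\'an~\cite{HLT}. They show that inner product modulo two needs exponentially many real prototypes, and note that the proof covers every distance to which the two halves of the input contribute additively. In their closing section they propose studying other distances, including distances designed for a given class of functions. Such designs appear in the work of Globig and Lange~\cite{GL}, and Satoh~\cite{Sat} studies a similarity based on set inclusion. DiCicco, Podolskii and Reichman~\cite{DPR} extend the Euclidean bound to votes among $n^{1-\varepsilon}$ neighbors, and Anthony~\cite{Ant} gives exact results for the Hamming distance. The lower bounds in~\cite{HLT,DPR,Ant} use the form of the distance, whereas ours uses only its length and its range.

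The proof goes through decision lists~\cite{Riv} with a limited number of output alternations, a parameter studied for threshold queries by Podolskii and Prior~\cite{PP}. As in the lower bounds of Impagliazzo and Williams~\cite{IW} and of Chattopadhyay, Mahajan, Mande and Saurabh~\cite{CMMS}, we look for a large rectangle on which the output is constant, or in our case nearly constant. Those papers use the structure of their queries, which are rectangles or halfspaces. Our queries are arbitrary sets, and there may be many more of them than there are inputs. We use instead the fact that in a very large family of lists, many lists must share a query. Two known ideas enter the argument. One is that conditioning on a few variables removes most correlations~\cite{Mon,BRS,RT}. The other is the exponential weighting of Erd\H{o}s and Selfridge~\cite{ES}.

\section{Definitions and Known Results}

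We use the following notation:
\begin{itemize}
\item logarithms have base two;
\item $\E_Y[e]$ is the average of a function $e$ over a finite nonempty set $Y$;
\item $\pi_Y(B)=|B\cap Y|/|Y|$ is the density of $B$ in $Y$;
\item the \emph{correlation} of $f,f':\B^n\to\B$ is $|\E_{\B^n}[(-1)^{f+f'}]|$.
\end{itemize}
The names of languages and transformations are those of~\cite{KCM,CG}. As usual, $L_1\le L_2$ means that every sentence of $L_2$ has an equivalent sentence of $L_1$ that is at most polynomially larger. The size of a representation is its number of prototypes, up to a factor polynomial in $n$.

\begin{dfn}
The \textup{resolution} of a representation $(P,N)$ is the smallest size of a set of real numbers, called \textup{radii}, such that for every $x\in\B^n$ some radius $\rho$ satisfies
\[
\min\{D(x,P),D(x,N)\}\le\rho<\max\{D(x,P),D(x,N)\}.
\]
\end{dfn}

The values of $D$ can always serve as radii, so the resolution is at most the range.

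\begin{dfn}
Let $\F$ be a family of subsets of $\B^n$. A \textup{rule} is a pair $u=(B_u,\ell_u)$, where $B_u\in\F$ and $\ell_u$ is a positive integer called its \textup{level}. An \textup{$\F$-list with $\Delta$ levels} is a set $S$ of rules of level at most $\Delta$ whose sets $B_u$ cover $\B^n$. It computes the function $L_S(x)\bmod 2$, where
\[
L_S(x)=\min\{\ell_u\mid u\in S,\ x\in B_u\}.
\]
\end{dfn}

Thus an $\F$-list is a decision list in which consecutive rules with the same output may share a level.

\begin{lemma}\label{lem:balls}
Let $\F$ be the family of all balls $B(v,\rho)=\{x\mid D(x,v)\le\rho\}$ of a distance system $(V,D)$. Then $|\F|\le(2^n+1)|V|$. A function with a representation of resolution $\Delta$ and $m$ prototypes is computed by an $\F$-list with $2\Delta$ levels and at most $\Delta m$ rules.
\end{lemma}
\begin{proof}
The balls with a given center form a chain, which gives the first claim. Let $\rho_1<\dots<\rho_\Delta$ be the radii. For every $j$ take the rules $(B(v,\rho_j),2j-1)$ for $v\in P$ and $(B(v,\rho_j),2j)$ for $v\in N$. Given $x$, let $\rho_j$ be the first radius that is at least $D(x,P\cup N)$. All prototypes within distance $\rho_j$ of $x$ have the correct label, so $L_S(x)$ has the correct parity.
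\end{proof}

We need two standard facts from coding theory, which we prove in the form used below. The first is the argument behind the Johnson bound.

\begin{lemma}\label{lem:johnson}
Suppose that at least $2^z$ functions on $\B^n$ have pairwise correlation at most $2^{-z}$, and that each of them takes the same given value on at least three quarters of a set $Y$. Then $|Y|\le 2^{n-z+3}$.
\end{lemma}
\begin{proof}
Write the functions as $\phi_1,\dots,\phi_M$ with values $\pm1$, where $+1$ stands for the given value. Put $\delta=|Y|/2^n$. By the Cauchy--Schwarz inequality,
\[
(M\delta/2)^2\le\Big(\E_{\B^n}\Big[\mathbf{1}_Y\sum_i\phi_i\Big]\Big)^2
\le\delta\,(M+M^22^{-z})\le 2\delta M^22^{-z}.
\]
Hence $\delta\le 8\cdot2^{-z}$.
\end{proof}

The second combines the greedy construction of codes with a parity. For $g:\B^b\to\B$ and $z=\lfloor n/b\rfloor$ define
\[
f_g(x)=g(x^1)\oplus g(x^2)\oplus\dots\oplus g(x^z),
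\]
where $x^1,\dots,x^z$ are the first $z$ consecutive blocks of $b$ variables of $x\in\B^n$.

\begin{lemma}\label{lem:family}
Fix $a$. Let $n$ be sufficiently large, let $n\le\lambda\le n^a$, and choose the integer $b$ so that $8n\lambda^2\le2^b<16n\lambda^2$. There is a set $\HH_{n,\lambda}$ of at least $2^{n\lambda^2+1}$ functions of the form $f_g$ with pairwise correlation at most $2^{-n/\log^2n}$. Each of them has an OBDD with at most $n^2\lambda^2$ nodes in the order $x_1,\dots,x_n$.
\end{lemma}
\begin{proof}
By Hoeffding's inequality, at most a fraction $2e^{-2^b/8}$ of all functions on $\B^b$ have correlation above $1/2$ with a given one. A maximal set of functions $g$ with pairwise correlation at most $1/2$ therefore has at least $e^{n\lambda^2}/2\ge2^{n\lambda^2+1}$ members. Correlation multiplies over disjoint blocks, so the functions $f_g$ have pairwise correlation at most $2^{-z}$. Here $z\ge n/\log^2n$, because $b=O(\log n)$.

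For each block, the OBDD has two complete decision trees, one for each value of the parity of the preceding blocks. This gives at most $2z2^b+2\le32n^2\lambda^2/b+2\le n^2\lambda^2$ nodes.
\end{proof}

Finally, for fixed $e$ there are $2^{O(n^{e+1})}$ polynomial threshold functions of degree at most $e$ in $n$ Boolean variables. This follows from the count of linearly separable dichotomies in~\cite{Cov}.

\section{Decision Lists}

In this section we show that every family of short lists has a large subfamily whose members are nearly constant on a common large set. It suffices to locate the level $L_S(x)$, so we narrow down an interval that contains it.

The upper end of the interval is easy to lower: we keep the lists that contain a chosen rule $v$ and pass to a subset of $B_v$. The difficulty is to protect the lower end. Rules of small level that were negligible may become dense in the smaller set, and the loss could be repeated at every step. The next lemma chooses $v$ so that only a small share of the rules of each list can suffer the full loss. These rules form the set $I$. The loss on all other rules does not depend on the parameter $\theta$, which governs how far the set shrinks.

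\begin{lemma}\label{lem:step}
Let $m,t,d$ be positive integers, and put $r=t(d+3)$ and $\gamma=2^{-dr-6}$. Let $U$ be a set with at most $2^d$ elements and let $Y$ be a finite nonempty set. Suppose that each $u\in U$ has a target $T_u\subseteq Y$, a weight $w(u)>0$ and a penalty $e_u:Y\to[0,\infty)$. Let $(S_i)_{i\in R}$ be a finite nonempty family of nonempty subsets of $U$ such that
\[
|S_i|\le m\quad\text{and}\quad\sum_{u\in S_i}\E_Y[e_u]\le\eta\qquad\text{for all }i\in R.
\]
Then for every $0<\theta<1$ there are $R'\subseteq R$ and $Y'\subseteq Y$ with $|R'|\ge\gamma|R|$ and $|Y'|\ge\theta|Y|/(4m)$ for which one of the following holds.
\begin{enumerate}[label=(\alph*)]
\item Every $i\in R'$ satisfies $\sum_{u\in S_i}\pi_{Y'}(T_u)\le2\theta$.
\item There are $v\in U$ with $Y'\subseteq T_v$ and $I\subseteq U$ such that every $i\in R'$ satisfies
\[
v\in S_i,\qquad w(S_i\cap I)\le\frac{w(S_i)}{t},\qquad
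\sum_{u\in S_i\setminus I}\E_{Y'}[e_u]\le512mr^2\eta.
\]
\end{enumerate}
Here the weight of a set is the sum of the weights of its elements.
\end{lemma}
\begin{proof}
For nonempty $Q\subseteq R$, let $p_Q(u)$ be the fraction of indices $i\in Q$ with $u\in S_i$. Then $\sum_up_Q(u)\le m$. Call $Q$ \emph{large} if $|Q|\ge2\gamma|R|$.

Suppose that for some large $Q$, at least half of the points $x\in Y$ satisfy $\sum_{u:\,x\in T_u}p_Q(u)\le\theta$. Let $Y'$ consist of these points. The sum in (a) has average at most $\theta$ over $i\in Q$, so it is at most $2\theta$ for at least half of $Q$. Thus (a) holds. From now on we assume that there is no such $Q$.

\medskip\noindent\emph{Choosing an element for each large set.}
Let $Q$ be large, and let $Z_Q$ be the set of points $x\in Y$ with
\begin{equation}\label{eq:Z}
\sum_{u:\,x\in T_u}p_Q(u)>\theta\qquad\text{and}\qquad\sum_up_Q(u)e_u(x)\le4\eta.
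\end{equation}
The first condition holds on more than half of $Y$. By Markov's inequality the second holds on at least three quarters of $Y$. Hence $|Z_Q|\ge|Y|/4$ and $\sum_vp_Q(v)|T_v\cap Z_Q|\ge\theta|Y|/4$. We can therefore fix $v_Q$ with $p_Q(v_Q)>0$ such that $Y_Q=T_{v_Q}\cap Z_Q$ has at least $\theta|Y|/(4m)$ points.

\medskip\noindent\emph{Building a tree.}
We build a tree whose nodes are labeled by subsets of $R$, starting with $R$ at the root. A node $Q$ is expanded if it is large and there are fewer than $r$ positive edges above it. It then has a \emph{positive} edge to $Q^+=\{i\in Q\mid v_Q\in S_i\}$, which is nonempty. It also has a \emph{negative} edge to $Q\setminus Q^+$ if this set is nonempty.

Along a run of negative edges, the elements $v_Q$ are distinct and belong to none of the remaining sets $S_i$. A run thus has length at most $2^d-1$. A node is determined by the lengths of the runs on its path, so the number of nodes is at most $\sum_{s=1}^{r}2^{ds}+2^{dr}<2^{dr+2}$.

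Each index $i$ follows one path from the root to a leaf. Let $\mathcal{A}_0$ consist of the root, and let $\mathcal{A}_s$ consist of the nodes entered by the $s$th positive edge of a path. For each $s$, the nodes in $\mathcal{A}_s$ are pairwise disjoint sets. We say that $u$ is \emph{promoted} on the positive edge leaving $Q$ if
\[
p_{Q^+}(u)>16mr\,p_Q(u),
\]
and we write $I_Q$ for the set of these elements.

\medskip\noindent\emph{Discarding indices.}
We discard four sets of indices, each of size at most $|R|/8$.
\begin{enumerate}
\item Discard $i$ if its path ends in a node that is not large. There are at most $2^{dr+2}\cdot2\gamma|R|=|R|/8$ such indices.

\item Discard $i$ if some $u\in S_i$ has $p_R(u)<2^{-d-3}$. The bound follows by summing over the at most $2^d$ such elements.

\item Discard $i$ if its path contains a node $A\in\mathcal{A}_s$ with $s<r$, and a later node $Q$, such that $p_Q(u)<p_A(u)/(8mr)$ for some $u\in S_i$. To count these indices, fix $A$ and $u$. The topmost nodes $Q$ below $A$ that satisfy the inequality are disjoint subsets of $A$. Together they contain at most $|A|p_A(u)/(8mr)$ indices $i$ with $u\in S_i$. Summing over $u$ gives at most $|A|/(8r)$, and summing over $A$ and $s$ gives at most $|R|/8$.

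\item Discard $i$ if some positive edge $Q\to Q^+$ on its path has
\[
\sum_{u\in S_i\setminus I_Q}\E_{Y_Q}[e_u]>512mr^2\eta.
\]
By~\eqref{eq:Z}, the average of the left side over $i\in Q^+$ is
\[
\sum_{u\notin I_Q}p_{Q^+}(u)\E_{Y_Q}[e_u]\le16mr\,\E_{Y_Q}\Big[\sum_up_Q(u)e_u\Big]\le64mr\eta.
\]
So this edge discards at most $|Q^+|/(8r)$ indices. We sum over the nodes $Q^+$ in $\mathcal{A}_1,\dots,\mathcal{A}_r$.
\end{enumerate}

\noindent\emph{Choosing an edge.}
At least half of the indices remain. Let $i$ be one of them. Its path has exactly $r$ positive edges. Suppose that $u\in S_i$ is promoted on an edge $Q\to Q^+$ of this path. Let $A$ be the node entered at the previous promotion of $u$, or the root if there was none. Since $i$ survived the third test,
\[
p_{Q^+}(u)>16mr\,p_Q(u)\ge2p_A(u).
\]
The frequency of $u$ starts at $2^{-d-3}$ or more and never exceeds one. Hence $u$ is promoted fewer than $d+3$ times on the path.

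By averaging, one of the $r$ positive edges of the path satisfies
\[
w(S_i\cap I_Q)\le\frac{d+3}{r}\,w(S_i)=\frac{w(S_i)}{t}.
\]
Assign $i$ to such an edge. Some edge $Q\to Q^+$ receives at least $2^{-dr-3}|R|$ indices. These indices form $R'$, and (b) holds with $Y'=Y_Q$, $v=v_Q$ and $I=I_Q$.
\end{proof}

For the next definition, lemma and theorem, fix integers $m,q\ge1$ and $t\ge2$. Fix also a finite nonempty family $(S_i)_{i\in R}$ of $\F$-lists, each with $t^q$ levels and at most $m$ rules. Put
\begin{gather*}
h=\lfloor\log(3m)\rfloor,\qquad d=\lceil\log(|\F|\,t^q(h+1))\rceil,\qquad r=t(d+3),\\
\gamma=2^{-dr-6},\qquad\sigma=2^{10}mr^2,\qquad\mu=\log\sigma.
\end{gather*}
Note that $\mu\ge10$, $h\le\mu-8$ and $8m\le2^\mu$.

\begin{dfn}
A pair of nonempty sets $Q\subseteq R$ and $Y\subseteq\B^n$ is a \textup{box with window $(\alpha,\beta]$ and error $\varepsilon$} if every $i\in Q$ satisfies
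\[
L_{S_i}(x)\le\beta\ \text{ for all }x\in Y,\qquad\text{and}\qquad
\sum_{u\in S_i,\ \ell_u\le\alpha}\pi_Y(B_u)\le\varepsilon.
\]
Here $\alpha<\beta$ are integers, and $\beta-\alpha$ is the \textup{width} of the box.
\end{dfn}

We now divide the width by $t$. This takes up to $t$ applications of Lemma~\ref{lem:step}, but no rule suffers the full loss more than $h$ times, however large $t$ is.

\begin{lemma}\label{lem:phase}
Let $W$ be a positive integer, let $0<\varepsilon'<1$, and put $\delta=\varepsilon'/(8m)$. Let $(Q,Y)$ be a box of width $tW$ and error $\varepsilon\le\varepsilon'\delta^h\sigma^{-t}$. Then there is a box $(Q',Y')$ of width $W$ and error $\varepsilon'$ with $|Q'|\ge\gamma^t|Q|$ and $|Y'|\ge\delta^t|Y|$.
\end{lemma}
\begin{proof}
Let $(\alpha,\beta]$ be the window. For $s=0,1,\dots,t-1$, unless we finish earlier, we construct sets $Q_s$ and $Y_s$ with $|Q_s|\ge\gamma^s|Q|$ and $|Y_s|\ge\delta^s|Y|$. We also maintain a counter $\kappa_i(u)$ for each $i\in Q_s$ and $u\in S_i$, so that every $i\in Q_s$ satisfies
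\begin{align}
L_{S_i}(x)&\le\beta-sW\quad\text{for all }x\in Y_s,\label{eq:top}\\
\sum_{u\in S_i}2^{\kappa_i(u)}&\le m(1+1/t)^s,\label{eq:count}\\
\sum_{u\in S_i,\ \ell_u\le\alpha}\delta^{\kappa_i(u)}\pi_{Y_s}(B_u)&\le\sigma^s\varepsilon.\label{eq:bottom}
\end{align}
For $s=0$ we take $Q$, $Y$ and zero counters. The right side of~\eqref{eq:count} is less than $3m$, so all counters lie in $\{0,\dots,h\}$.

Suppose that $s<t-1$. Let $U$ be the set of all pairs $(u,\kappa)$ of a rule of level at most $t^q$ and a number $\kappa\in\{0,\dots,h\}$. Then $|U|\le2^d$. We apply Lemma~\ref{lem:step} to $Y_s$ and the sets $\{(u,\kappa_i(u))\mid u\in S_i\}$, $i\in Q_s$, with $\theta=\varepsilon'/2$ and $\eta=\sigma^s\varepsilon$. The pair $(u,\kappa)$ is given
\begin{itemize}
\item the weight $2^\kappa$;
\item the target $B_u\cap Y_s$ if $\ell_u\le\beta-(s+1)W$, and the empty target otherwise;
\item the penalty $\delta^\kappa\mathbf{1}_{B_u}$ if $\ell_u\le\alpha$, and the zero penalty otherwise.
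\end{itemize}
Call the resulting sets $Q_{s+1}$ and $Y_{s+1}$. They have the required sizes, since $\theta/(4m)=\delta$.

In case (a), they form a box with window $(\beta-(s+1)W,\beta-sW]$ and error $\varepsilon'$, and we are done.

In case (b), we increase $\kappa_i(u)$ by one whenever $(u,\kappa_i(u))\in I$. Every remaining list has a rule of level at most $\beta-(s+1)W$ that covers $Y_{s+1}$, which gives~\eqref{eq:top} for $s+1$. The sum in~\eqref{eq:count} grows by the weight of the pairs in $I$, and hence by a factor of at most $1+1/t$. It remains to check~\eqref{eq:bottom}. Since $\delta\,\pi_{Y_{s+1}}(B_u)\le\pi_{Y_s}(B_u)$, the rules whose counters increased contribute at most $\eta$. The others contribute at most $512mr^2\eta$. The total is at most $\sigma\eta$, as required.

If we reach $s=t-1$, then by~\eqref{eq:top} and~\eqref{eq:bottom} we have a box with window $(\alpha,\alpha+W]$ and error $\delta^{-h}\sigma^{t-1}\varepsilon\le\varepsilon'$.
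\end{proof}

\begin{thm}\label{thm:box}
There are $Q\subseteq R$, $Y\subseteq\B^n$ and an integer $\beta$ such that
\[
|Q|\ge\gamma^{qt}|R|,\qquad|Y|\ge2^{\,n-4t(\mu+t)\mu^{q-1}},
\]
and every $i\in Q$ has $L_{S_i}(x)=\beta$ for at least three quarters of the points $x\in Y$.
\end{thm}
\begin{proof}
Put $E_q=2$, and $E_j=(\mu+t)\mu^{q-j}$ for $0\le j<q$. The pair $(R,\B^n)$ is a box of width $t^q$ and error zero. We apply Lemma~\ref{lem:phase} $q$ times, so that the $j$th application gives width $t^{q-j}$ and error $2^{-E_j}$. In that application $\delta\ge2^{-E_j-\mu}$, so it suffices that
\[
E_{j-1}\ge E_j+h(E_j+\mu)+t\mu.
\]
For $j=q$, the right side is at most $\mu(\mu+t)=E_{q-1}$ because $h\le\mu-8$. For $j<q$ we have $h\mu+t\mu\le E_j$, so the right side is at most $(h+2)E_j\le\mu E_j=E_{j-1}$.

The last box has a window $(\beta-1,\beta]$ and error $1/4$, which gives the claim about $L_{S_i}$. Its sets satisfy $|Q|\ge\gamma^{qt}|R|$ and
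\[
n-\log|Y|\le t\sum_{j=1}^q(E_j+\mu)\le t\Big(\mu+2+2\sum_{j=1}^{q-1}E_j\Big)\le4t(\mu+t)\mu^{q-1}.\qedhere
\]
\end{proof}

The size of $\F$ enters the bound on $|Y|$ only through a term of order $\log\log|\F|$ in $\mu$. This is why $\F$ may be much larger than the hypercube.

\begin{thm}\label{thm:lists}
Fix positive integers $a,c$. Let $n$ be sufficiently large, let $n\le\lambda\le n^a$, and let $\F$ be any family of at most $2^\lambda$ subsets of $\B^n$. Let $\HH$ be a set of at least $2^{n\lambda^2}$ functions with pairwise correlation at most $2^{-n/\log^2n}$. Then for some $f\in\HH$, every $\F$-list with $16(n+1)^c$ levels that computes $f$ has more than $2^{2n^{1/(8c)}}$ rules.
\end{thm}
\begin{proof}
Suppose that every member of $\HH$ has such a list with at most $m=\lfloor2^{2n^{1/(8c)}}\rfloor$ rules. Take $q=4c$ and $t=\lceil2(n+1)^{1/4}\rceil$, so that $t^q\ge16(n+1)^c$. Then $d=O(\lambda)$, $r=O(n^{1/4}\lambda)$ and $\mu=O(n^{1/(8c)})$. Theorem~\ref{thm:box} with $R=\HH$ gives sets $Q$ and $Y$ such that
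\[
\log|Q|\ge n\lambda^2-O(\sqrt n\,\lambda^2)\ge n
\]
and
\[
n-\log|Y|=O\big(n^{1/2}\cdot n^{(4c-1)/(8c)}\big)=O\big(n^{1-1/(8c)}\big).
\]
Every function in $Q$ equals $\beta\bmod2$ on at least three quarters of $Y$. Lemma~\ref{lem:johnson} then gives $n-\log|Y|\ge n/\log^2n-3$, which is a contradiction for large $n$.
\end{proof}

For classes of queries that are closed under fixing variables, the hard function can be made explicit. Here is one example.

\begin{cor}
For all positive integers $e,c$ there are $\delta>0$ and a polynomial time computable family of functions with the following property. For its member in $n'$ variables, every decision list of polynomial threshold functions of degree at most $e$ with at most $(n')^c$ output alternations has length at least $2^{(n')^\delta}$.
\end{cor}
\begin{proof}
For large $n$, put $\lambda=n^{e+2}$ and take $b$ as in Lemma~\ref{lem:family}. Consider the function $(g,x)\mapsto f_g(x)$, where $g$ is given by its truth table. It has $n'=2^b+n=n^{O(1)}$ variables. Fixing $g$ turns a list as in the statement into a list for $f_g$ with $n^{O(1)}$ levels. Its queries come from the at most $2^\lambda$ threshold functions of degree at most $e$ in $x$. Now apply Theorem~\ref{thm:lists} to $\HH_{n,\lambda}$.
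\end{proof}

\section{Succinctness}

We can now prove the main result. The relation $\mathbf{BNN}\not\le\mathbf{OBDD}$ of~\cite{CG} corresponds to the Hamming distance, for which the bound proved there is stronger.

\begin{thm}\label{thm:main}
Fix positive integers $a,c$ and let $n$ be sufficiently large. For every distance system in $n$ variables of length at most $n^a$ there is a function $f$ such that
\begin{enumerate}[label=(\alph*)]
\item $f$ has an OBDD with at most $9n^{2a+2}$ nodes in the order $x_1,\dots,x_n$;
\item every representation of $f$ of resolution at most $(n+1)^c$ has more than $2^{n^{1/(8c)}}$ prototypes.
\end{enumerate}
If the range of the system is at most $(n+1)^c$, then (b) applies to all representations of $f$.
\end{thm}
\begin{proof}
Put $\lambda=3n^a$. By Lemma~\ref{lem:balls}, the family $\F$ of balls has at most $2^\lambda$ members. Let $f\in\HH_{n,\lambda}$ be the function given by Theorem~\ref{thm:lists}, applied with $a+1$ in place of $a$. Part (a) follows from Lemma~\ref{lem:family}. A representation as in (b) with $m$ prototypes gives an $\F$-list with $2(n+1)^c$ levels and at most $(n+1)^cm$ rules. Hence $(n+1)^cm>2^{2n^{1/(8c)}}$, and (b) follows for large $n$.
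\end{proof}

The theorem covers distances that are learned for the function at hand. Suppose that $D$ may be chosen from a fixed collection of $2^{n^{O(1)}}$ distances. We make the name of the distance a part of each prototype. This gives a single system of polynomial length and does not change the resolution of any representation.

Real distances are covered when the decision has a margin.

\begin{cor}
Fix positive integers $a,c$ and let $n$ be sufficiently large. Consider a distance system of length at most $n^a$ with values in $\{0\}\cup[1,2^{n^c}]$. Some function with an OBDD of polynomial size needs more than $2^{n^{1/(16c)}}$ prototypes in every representation in which, for all $x$, the larger of $D(x,P)$ and $D(x,N)$ is at least $1+n^{-c}$ times the smaller.
\end{cor}
\begin{proof}
Take as radii $0$ and the numbers $(1+n^{-c})^j$ for $0\le j\le n^{2c}$. The last of them is at least $2^{n^c}$. For each $x$, the first radius that is at least the smaller distance is less than the larger one. The resolution is thus at most $n^{2c}+2\le(n+1)^{2c}$, and Theorem~\ref{thm:main} applies.
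\end{proof}

Next we allow several neighbors to vote. In a \emph{$k$-nearest neighbor representation} there are at least $k$ prototypes, and $f(x)=1$ exactly when at least half of the $k$ nearest ones are positive. Among prototypes at equal distance we take positive ones first. This includes the convention of~\cite{HLT}, where the set of $k$ nearest prototypes must be unique.

\begin{cor}
Fix positive integers $a,c$ and let $n$ be sufficiently large. For every distance system of length at most $n^a$ and range at most $(n+1)^c$, there is a function with an OBDD of polynomial size such that, for every $k$, each of its $k$-nearest neighbor representations has more than $2^{n^{1/(8c)}/k}$ prototypes.
\end{cor}
\begin{proof}
The claim is trivial for $k>n$. Let $\F$ consist of the intersections of between one and $n$ balls, put $\lambda=3n^{a+1}$, and take $f\in\HH_{n,\lambda}$ from Theorem~\ref{thm:lists}.

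Consider a representation of $f$ with $m$ prototypes and $k\le n$. Put $k_1=\lceil k/2\rceil$ and $k_0=k+1-k_1$. Then $f(x)=1$ exactly when the $k_1$th positive prototype precedes the $k_0$th negative one in the order of distance from $x$, where a missing prototype counts as infinitely far. Let $\rho_1<\rho_2<\cdots$ be the values of $D$. For every $j$ and every set of $k_1$ positive prototypes, we place the intersection of their balls of radius $\rho_j$ at level $2j-1$. For every set of $k_0$ negative prototypes, we place the corresponding intersection at level $2j$. This $\F$-list computes $f$, so $2(n+1)^cm^k>2^{2n^{1/(8c)}}$, and the bound follows.
\end{proof}

The Hamming distance is the shortest path distance of the hypercube graph. For distances of this kind we need no assumption on the range, at the price of replacing OBDDs by circuits.

\begin{thm}
Let $n$ be sufficiently large, and let $D$ be the shortest path distance of any connected unweighted graph on the vertex set $V=\B^n$. There is a function with an NNF of polynomial size whose representations all have more than $2^{n^{1/8}}$ prototypes.
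\end{thm}
\begin{proof}
For every ordered pair of vertices at distance more than $2n$, fix a shortest path between them and mark the set of its first $2n+2$ vertices. Identify $\B^n$ with the field $GF(2^n)$. Let $\varphi(x)$ be the first bit of the value at $x$ of a uniformly random polynomial of degree at most $2n+1$. Any $2n+2$ values of $\varphi$ are independent and uniform, and $\varphi$ has a circuit of polynomial size.

For a fixed $f$, the probability that $f\oplus\varphi$ is constant on some marked set is at most $2^{2n}\cdot2^{-2n-1}=1/2$. So we can fix $\varphi$ such that, for at least half of the functions $f\in\HH_{n,3n}$, the function $f\oplus\varphi$ is constant on no marked set. Let $\HH$ consist of these functions $f\oplus\varphi$. They have circuits, and hence NNFs, of polynomial size. Adding $\varphi$ preserves correlations, so $\HH$ satisfies the assumptions of Theorem~\ref{thm:lists} with $\lambda=3n$.

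Consider a representation of a member of $\HH$. If $v$ is a nearest prototype of $x$, then it is also a nearest prototype of every vertex on a shortest path from $x$ to $v$. The function is therefore constant on that path. (This observation is used for the hypercube in~\cite{DPR,Ant}.) It follows that $D(x,v)\le2n$, so the radii $0,1,\dots,2n$ suffice. Lemma~\ref{lem:balls} and Theorem~\ref{thm:lists} with $c=1$ complete the proof.
\end{proof}

We return to the KCM. The languages that contain $\mathbf{OBDD}_<$ are out of reach by Theorem~\ref{thm:main}. The other languages tabulated in~\cite{CG}, including the pseudo-Boolean and cardinality constraints of~\cite{PBC} and the switch lists of~\cite{SL}, can all be simulated at once. The construction is the usual one with a single default prototype, as in the treatment of CNFs in~\cite{DPR}.

\begin{prop}\label{prop:flat}
There is a nearest neighbor language of range three that is at least as succinct as each of $\mathbf{CNF}$, $\mathbf{DNF}$, $\mathbf{PI}$, $\mathbf{IP}$, $\mathbf{MODS}$, $\mathbf{CARD}$, $\mathbf{PBC}$ and $\mathbf{SL}$.
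\end{prop}
\begin{proof}
Let $V$ consist of a symbol $*$ and all subsets of $\B^n$ defined by one linear inequality. The length is $O(n^2)$. Put $D(x,*)=1$. For a set $A$, put $D(x,A)=0$ if $x\in A$, and $D(x,A)=2$ otherwise.

A conjunction of linear constraints is represented by $P=\{*\}$, together with one negative prototype for the set of vectors violating each constraint. This covers $\mathbf{PBC}$, $\mathbf{CARD}$, $\mathbf{CNF}$ and $\mathbf{PI}$. Exchanging the labels covers $\mathbf{DNF}$, $\mathbf{IP}$ and $\mathbf{MODS}$. Finally, an interval of the lexicographic order is a union of at most $2n$ subcubes, so every switch list has a DNF of polynomial size.
\end{proof}

Table~\ref{tab:map} combines Theorem~\ref{thm:main} and Proposition~\ref{prop:flat}.

\begin{table}[htb]
\centering
\begin{tabular}{p{0.6\linewidth}|p{0.28\linewidth}}
Language $L'$ & Is there $L\le L'$?\\\hline\hline
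\textbf{CNF}, \textbf{DNF}, \textbf{PI}, \textbf{IP}, \textbf{MODS}, \textbf{CARD}, \textbf{PBC}, \textbf{SL} & yes, with range three\\\hline
$\mathbf{OBDD}_<$, \textbf{OBDD}, \textbf{FBDD}, \textbf{BDD}, \textbf{d-DNNF}, \textbf{DNNF}, \textbf{d-NNF}, \textbf{NNF} & no, every $L$ needs size $2^{n^{\Omega(1)}}$
\end{tabular}
\caption{Simulation of standard languages $L'$ by nearest neighbor languages $L$ of polynomial range.}
\label{tab:map}
\end{table}

\section{Transformations}

Every nearest neighbor language supports negation, by exchanging $P$ and $N$. We show that no choice of a distance of polynomial range adds unbounded conjunction or disjunction. Some assumption on succinctness is needed here, since truth tables can be viewed as a nearest neighbor language and support both. It is enough that literals are cheap, as they are in \textbf{BNN}.

\begin{thm}
Let $L$ be a nearest neighbor language of polynomial range in which every literal, as a function of $n$ variables, has a representation of size polynomial in $n$. Then $L$ supports neither $\wedge\mathbf{C}$ nor $\vee\mathbf{C}$.
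\end{thm}
\begin{proof}
Since $L$ supports negation, it supports both transformations if it supports one. Suppose that it does, and let its range be at most $(n+1)^c$. The proof of Theorem~\ref{thm:main} gives a function $f_g$ that needs more than $2^{n^{1/(8c)}}$ prototypes. This function is the parity of at most $n$ DNFs of polynomial size.

Arrange the parity as a tree of depth $16c$ and fan-in at most $\lceil n^{1/(16c)}\rceil$, and replace each parity gate by its DNF. The result is a formula over $\wedge,\vee,\lnot$ of constant depth and size $2^{O(n^{1/(16c)})}$. We compile it into $L$ from the literals upwards. Each layer increases the size at most polynomially, so we obtain a representation of $f_g$ of size $2^{O(n^{1/(16c)})}$. This is a contradiction for large $n$.
\end{proof}

\section{Conclusions}

We have shown that the exponential gap between \textbf{BNN} and \textbf{OBDD} persists under every distance with polynomially many values and prototypes of polynomial length. If literals have small representations, the failure of unbounded conjunction and disjunction persists as well. A suitable distance does let the nearest neighbor rule simulate the flat languages of the KCM, such as \textbf{CNF} and \textbf{DNF}.

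Two questions remain open. The exponent $1/(8c)$ decreases as the range grows, because each of the $4c$ applications of Lemma~\ref{lem:phase} loses a factor $\mu$. We do not know whether it can be replaced by an absolute constant. We also do not know whether the exponential bound of Theorem~\ref{thm:main} holds with no limit on the resolution.

\end{document}
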